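# Optimal Diagnosis and Correction of Forward Operator Error Using Optimal Transport

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Puthawala, Hauck and Osher proposed to detect errors in the forward operator of an overdetermined inverse problem through the *structure* of the residual, an Earth Mover's Distance between its positive and negative parts. We prove that this diagnostic is valid for every linear operator and every convex regularizer, up to the regularization bias, and that it is optimal. For two-dimensional data and Lipschitz errors we find the exact size at which an error becomes detectable from the residual. Above this size, the structure of the binned residual identifies the correct operator. Below it, no function of the residual does better than a coin toss in the worst case. The two bounds agree including the constant. We also give a globally convergent correction method that recovers the parameters of the operator from $m$ data at the rate $m^{-1/2}$, regardless of conditioning. Under the same hypotheses, maximum likelihood can have error of order $m^{-1/4}$.

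## 2 Introduction

### 2.1 Motivation

When an overdetermined problem $Lu=b$ is solved from noisy data, the residual contains both the noise and the effect of any error in $L$. The second contribution may be far smaller than the first and still ruin the reconstruction. A common remedy is to choose a *misfit*, meaning a real-valued function of the residual, and to tune the operator until the misfit is smallest. This raises two questions. Does the procedure find the true operator? Which misfit is best?

Puthawala, Hauck and Osher [18] suggested a misfit built from the Earth Mover's Distance (EMD), which they called the structure. They proved that it is small on independent noise and stable under discretization of a smooth function. In their experiments it was minimized near the true operator, with better contrast than the $L^1$ and $L^2$ norms when the problem was overdetermined.

Their theorems on the structure do not apply to residuals. The solver correlates the noise, nonlinearly so for total variation, and it can turn a smooth error into an oscillatory residual. They left the correction of the operator to future work.

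### 2.2 Prior Work

Whiteness of the residual has been used to select parameters in regularization and blind deblurring [2, 8]. Integrated residuals are a classical tool for checking and fitting parametric regression models [5, 20]. Shah and Bühlmann [19] construct residual-based tests for high-dimensional linear models. Kazlauskaite [11] develops sequential residual diagnostics for PDE inverse problems. Engquist, Ren and Yang [6] explain the noise tolerance of the quadratic Wasserstein misfit through its linearization, the $\dot H^{-1}$ norm.

The standard estimator of an operator parameter is variable projection [7]. Magra, van der Vaart and van Zanten [13, 14] prove Bernstein–von Mises theorems for a scalar operator parameter. Minimax tests about the signal under an uncertain operator are studied in [15]. We know of no earlier result that identifies the best misfit for operator error.

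### 2.3 Our contribution

Theorem 1 bounds the structure of the actual residual from above and below. Its constants do not depend on the operator or on the number of unknowns.

Theorem 2 is the main result. It shows that the structure, after binning, has the smallest worst-case detection threshold among all measurable misfits. The detection problem is stated without reference to transport, yet its exact threshold is an expected transport cost.

Theorem 3 shows that minimizing the structure recovers the operator, and gives a search that does so at the parametric rate although the objective is not convex. Section 5 shows that the $L^2$ and $\dot H^{-1}$ norms are strictly worse. Proofs of the theorems are in the appendix.

## 3 Background

### 3.1 Inverse Problems

Let $Y=[0,1]^d$ with $d\ge2$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Y)$. For $M$ a power of two, let $\mathcal B_M$ be the space of functions that are constant on each of the $M^d$ dyadic cubes of side $1/M$. Let $R_M$ be the orthogonal projection onto $\mathcal B_M$, which we call binning. The data lie in $\mathcal B=\mathcal B_N$, of dimension $m=N^d$. All binning levels are powers of two not exceeding $N$.

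Given a linear operator $L\colon\mathbb R^n\to\mathcal B$ and data $z$, the reconstruction and the residual are
$$
\tilde u\in\operatorname*{argmin}_v\ \|Lv-z\|^2+\Phi(v),\qquad r_L(z)=z-L\tilde u. \tag{1}
$$
Here $\Phi\colon\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, $\Phi(0)=0$, and the minimum is assumed to be attained. We call $\Phi$ *standard* if it is the sum of a seminorm and a non-negative quadratic form. Least squares ($\Phi=0$), Tikhonov, total variation and $\ell^1$ regularization are all standard, with any weight.

**Definition 1 (Admissible noise).** Let $\sigma>0$ and $\delta=\sigma/\sqrt m$. *White noise* is $\eta=\delta g$, where $g$ is the standard Gaussian vector of $\mathcal B$. Its cell values are independent $N(0,\sigma^2)$ variables. A noise $\eta$ is *admissible* if it has mean zero and is the image of a standard Gaussian vector, of any dimension, under a $\delta$-Lipschitz map into $\mathcal B$.

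This class contains all centered Gaussian noise whose cell values have covariance at most $\sigma^2I$. It also contains independent uniform noise on $[-\sigma,\sigma]$. We call $\eta$ *symmetric* if $-\eta$ has the same law.

### 3.2 Earth Mover's Distance

The structure $\operatorname{struc}[f]$ is the EMD, with Euclidean ground metric, between the positive and negative parts of $f-\int f$. It vanishes on constants, so we monitor the mean as well, as suggested in [18]. Set
$$
S(f)=\operatorname{struc}[f]+\Big|\int_Y f\Big|,\qquad S_M(f)=S(R_Mf).
$$
For a Lipschitz function $\phi$ put $\|\phi\|_{\rm Lip}=\max(\operatorname{Lip}\phi,|\int\phi|)$. For $e\in\mathcal B$, let $\|e\|_{\rm Lip}$ be the least value of $\|\phi\|_{\rm Lip}$ with $R_N\phi=e$. Kantorovich–Rubinstein duality [21] gives
$$
S(f)=\max\{\langle f,\phi\rangle:\|\phi\|_{\rm Lip}\le1\}. \tag{2}
$$
The Poincaré inequality on a cube gives, with $\gamma=(1+\pi^{-2})^{1/2}$,
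$$
\|\phi-R_M\phi\|\le\frac{\|\phi\|_{\rm Lip}}{\pi M},\qquad \|\phi\|\le\gamma\|\phi\|_{\rm Lip},\qquad S_M(f)\le\gamma\|f\|. \tag{3}
$$

The *noise floor* is $s_M=\delta F(M)$, where $F(M)=\mathbb E\,S(R_Mg)$. Its order is known: the next statement is a Gaussian form of the matching estimates of Ajtai, Komlós and Tusnády [1]. We derive it in the appendix for completeness.

**Proposition 1 (Noise floor).** *Let $M\ge2$. If $d=2$, then $F(M)\asymp\sqrt{\log M}$. If $d\ge3$, then $F(M)\le C_dM^{d/2-1}$.*

## 4 Applying EMD to residuals

### 4.1 Residual and operator error

The following observation explains why the EMD appears.

**Proposition 2 (Possible residuals).** *A nonzero $r\in\mathcal B$ is the least squares residual of some $e$ with $\|e\|_{\rm Lip}\le A$, for some linear operator, if and only if $\|r\|^2\le A\,S(r)$.*

Indeed, a least squares residual is an orthogonal projection of $e$, so $\|r\|^2=\langle r,e\rangle\le A\,S(r)$. Conversely, take an operator with range $r^\perp$ and $e=\|r\|^2R_N\phi/S(r)$, where $\phi$ attains the maximum in Eq. 2.

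Now let $b$ be the noiseless measurement of a signal $u$, and let $L$ be a candidate operator. Put
$$
e=b-Lu,\qquad \rho=\operatorname{dist}(b,\operatorname{Ran}L).
$$
Thus $\rho$ is the size of the part of the error that no change of signal can absorb.

**Definition 2 (Visibility and bias).** The *visibility* of the error and the *regularization bias* are
$$
\nu_M=\sup_{\phi\ne0}\frac{\rho\,(\rho-\|e-R_M\phi\|)_+}{\|\phi\|_{\rm Lip}},\qquad \beta=S_M\big(\mathbb E\,r_L(Lu+\eta)\big).
$$

If $\|e\|_{\rm Lip}\le A$, then Eq. 3 gives
$$
\nu_N\ge\frac{\rho^2}{A},\qquad \nu_M\ge\frac\rho A\Big(\rho-\frac{A}{\pi M}\Big). \tag{4}
$$

### 4.2 Theoretical Results

**Theorem 1 (Structure of the residual).** *For every $L$, $\Phi$, $u$, $b$ and admissible noise, the residual $r=r_L(b+\eta)$ satisfies*
$$
\nu_M-\beta\ \le\ \mathbb E\,S_M(r)\ \le\ s_M+\beta+\gamma\|e\|, \tag{5}
$$
$$
\mathbb P\big(|S_M(r)-\mathbb E\,S_M(r)|>\gamma\delta t\big)\le2\exp(-t^2/2),\qquad t>0. \tag{6}
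$$
*If $\Phi$ is standard and $\eta$ is symmetric, then $\beta\le\gamma\sqrt{\Phi(u)}$.*

The coefficients of $\nu_M$ and $s_M$ in Eq. 5 are exactly one. No bound involves the conditioning of $L$. For the purpose of diagnosis one may therefore lower the regularization weight until $\beta$ is negligible, even if the reconstruction becomes unstable.

For the main theorem, fix an amplitude $A$. A *pair with gap $\rho$* consists of injective operators $L_0,L_1\colon\mathbb R^n\to\mathcal B$ and a signal $u$ such that
$$
\|(L_0-L_1)u\|_{\rm Lip}\le A,\qquad \operatorname{dist}(L_0u,\operatorname{Ran}L_1)\ge\rho.
$$
The true operator is $L_0$, and the two residuals are $r_i=r_{L_i}(L_0u+\eta)$. We write $x\ll y$ for $x/y\to0$.

**Theorem 2 (Optimality of the structure).** *Let $d=2$ and $m\to\infty$. Suppose that $n/m$ has a limit in $(0,1)$ and that*
$$
\sigma/\sqrt m\ll A\ll\sigma/\sqrt{\log m}.
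$$
*Let $M$ be the largest power of two with $M^2\le A/\delta$, and set*
$$
\rho_*=\sqrt{A\,s_M}.
$$
*Fix $\varepsilon\in(0,1)$.*

*(a) Take any pairs with gap $(1+\varepsilon)\rho_*$, any admissible noise, and any $\Phi$ for which both operators have bias $o(s_M)$. Then*
$$
\mathbb P\big(S_M(r_0)<(1+\varepsilon)s_M<S_M(r_1)\big)\to1.
$$

*(b) Take white noise and $\Phi=0$. For any Borel functions $T\colon\mathcal B\to\mathbb R$, which may depend on $m,n,\sigma,A$, there are pairs with gap $(1-\varepsilon)\rho_*$ such that*
$$
\liminf\ \mathbb P\big(T(r_1)\le T(r_0)\big)\ge\tfrac12.
$$
*Likewise, for any Borel sets $\mathcal A\subset\mathcal B$ there are pairs with this gap such that $\mathbb P(r_0\in\mathcal A)+\mathbb P(r_1\notin\mathcal A)\ge1-o(1)$.*

In this range of $A$, the error lies below the noise level in every cell. By Proposition 1, $\rho_*^2\asymp A\delta\sqrt{\log(A/\delta)}$. The proof of (a) also applies to the unbinned structure, with $s_N$ in place of $s_M$. Omitting the binning therefore costs at most a constant factor when $A/\delta$ grows like a power of $m$.

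We turn to correction, in any dimension $d\ge2$. Let $\Theta\subset\mathbb R^p$ be compact with diameter at most one. Let $b=L_{\hat\theta}u$, $e_\theta=b-L_\theta u$ and $r_\theta=r_{L_\theta}(b+\eta)$. We assume that for every $\theta\in\Theta$ there is a Lipschitz function $\phi_\theta$ such that
$$
\operatorname{dist}(b,\operatorname{Ran}L_\theta)\ge\kappa|\theta-\hat\theta|,\qquad
\|\phi_\theta\|_{\rm Lip}\le A|\theta-\hat\theta|,\qquad
\|e_\theta-R_N\phi_\theta\|\le\tfrac\kappa4|\theta-\hat\theta|. \tag{7}
$$
The first condition says that noiseless data determine $\hat\theta$ stably. It is the only place where overdetermination enters.

The other two conditions require no smoothness of the signal. Suppose that $L_\theta$ is the restriction of $R_N(\mathcal L_0+\sum_i\theta_i\mathcal L_i)$ to a finite-dimensional space, where the $\mathcal L_i$ are bounded operators between $L^2$ spaces, and that $u$ lies in a fixed compact set. Approximating each $\mathcal L_iu$ by a Lipschitz function gives both conditions, with $A$ independent of the grids.

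**Definition 3 (Multiscale search).** Fix $0<h\le\kappa^2/(32A^2)$, and let $\mathcal N_j$ be a maximal $h2^{-j}$-separated subset of $\Theta$. Start from any $\theta_0\in\Theta$. Let $\theta_{j+1}$ minimize $S_M(r_\theta)$ over the points $\theta\in\mathcal N_j$ with $|\theta-\theta_j|\le2^{1-j}$.

Each step calls the solver at most $(5/h)^p$ times. The search does not use $\sigma$.

**Theorem 3 (Correction of the operator).** *Assume Eq. 7 and admissible noise. Let $M=N$ or $M\ge2A/\kappa$, and let $\bar\beta$ bound the bias of every $L_\theta$.*

*(a) For $\alpha\in(0,1)$, with probability at least $1-\alpha$, all iterates satisfy*
$$
|\theta_j-\hat\theta|\le2^{-j}+\frac{CA}{\kappa^2}\Big(s_M+\bar\beta+\delta\sqrt{p\log(7/h)+\log(2/\alpha)}\Big),
$$
*where $C$ is an absolute constant.*

*(b) Suppose also that, for all $\theta,\theta',v$,*
$$
\|(L_\theta-L_{\theta'})v\|\le\Lambda|\theta-\theta'|\big(1+\Phi(v)+\|L_\theta v\|^2\big), \tag{8}
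$$
*and that $\Lambda,A,\|b\|,\sigma,1/\sigma\le m^{c_0}$. Then there is $C=C(c_0)$ such that, with probability at least $1-C/m$, every minimizer $\theta^*$ of $S_M(r_\theta)$ over $\Theta$ satisfies*
$$
|\theta^*-\hat\theta|\le\frac{CA}{\kappa^2}\big(s_M+\bar\beta+\delta\sqrt{p\log m}\big).
$$

Fix $p,\kappa,A,\sigma$, and choose the regularization so that $\bar\beta=O(\delta)$. With $M$ and $h$ fixed, part (a) gives error $O(m^{-1/2})$ after $O(\log m)$ solver calls. This order cannot be improved in general, since white noise does not allow one to reliably distinguish measurements at distance $\delta$.

Part (b) with $M=N$ covers the estimator of [18], with the mean term added. For $d=2$ its error is $O(\sqrt{\log m/m})$.

The experiments and theory in [18] are not tied to Gaussian noise, and a qualitative diagnosis remains valid under a second moment alone.

**Proposition 3 (Noise of finite variance).** *Let the cell values of $\eta$ be independent with a fixed symmetric law of finite variance. There are $\epsilon_m\to0$, depending only on this law and $d$, with the following property. For every $L,u,b$ and standard $\Phi$ with $\Phi(u)\le1$,*
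$$
\nu_M-\xi\le S_M\big(r_L(b+\eta)\big)\le\gamma\|e\|+\xi,
$$
*where $\xi\ge0$ and $\mathbb E\,\xi\le\gamma\sqrt{\Phi(u)}+\epsilon_m$.*

### 4.3 Comparison with prior work

- The estimates on the structure in [18] treat noise and smooth functions before inversion. Theorem 1 treats the output of the solver, whose entries may be dependent and whose mean may be rough.
- Sharp constants in Gaussian testing are classical when the null model is given [10]. In Theorem 2 the same function must serve for all operators, and this requirement produces the EMD. The theorem makes no claim about procedures that use further information on $L$. Example 3 bounds what they can gain when the noise law is unknown.
- The results of [13, 14] give asymptotic efficiency, which we do not prove. Those of [14] assume a direct observation of the signal, smoothing conditions on the operators and conditions on a prior. Theorem 3(a) obtains the parametric rate from Eq. 7, for vector parameters and unknown correlated noise.
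- Among our tools, Lemma 1 consists of standard facts about proximal maps [16], and Lemma 2 follows a martingale argument of Hargé [9].

## 5 Examples

### 5.1 Example 1: the $L^2$ norm

Take $d=2$, $\Phi=0$ and white noise with $\sigma$ fixed. A minimizer $\theta^{\rm ML}$ of $\|r_\theta\|$ is both the maximum likelihood and the variable projection estimator. We give an affine family with $m=2n$ that satisfies all hypotheses of Theorem 3, with $\kappa$ and $A$ fixed, but for which
$$
\lim_{c\downarrow0}\ \limsup_{m\to\infty}\ \mathbb P\big(|\theta^{\rm ML}-\hat\theta|\le c\,m^{-1/4}\big)=0. \tag{9}
$$
The mechanism is the large number of nuisance parameters, as in [17].

Identify $\mathcal B$ with $\mathbb R\times\mathbb R\times\mathbb R^{n-1}\times\mathbb R^{n-1}$ by an orthonormal basis whose second vector is proportional to $R_N(y_1-\frac12)$. Let
$$
L_\theta(x,v)=(x,\ \theta x,\ m^{-1/4}v,\ \theta v),\qquad |\theta|\le\tfrac12,\quad\hat\theta=0,\quad u=(1,0).
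$$
Then Eq. 7 holds with $\kappa=2/\sqrt5$ and $A=4$, and Eq. 8 holds with $\Lambda=m^{1/4}$.

Write $\eta=\delta(g_0,g_1,G,G')$ and $\theta=m^{-1/4}\tau$. Then
$$
\|r_\theta\|^2=\frac{(\theta(1+\delta g_0)-\delta g_1)^2}{1+\theta^2}+\delta^2\frac{|\tau G-G'|^2}{1+\tau^2}.
$$
By the central limit theorem, $\sqrt m(\|r_\theta\|^2-\|r_0\|^2)$ converges in law in $C[-1,1]$ to
$$
\Xi(\tau)=\tau^2+\sqrt2\,\sigma^2\,\frac{Z_1\tau^2+Z_2\tau}{1+\tau^2},
$$
where $Z_1,Z_2$ are independent standard normal variables. The upper limit in Eq. 9 is therefore at most $\mathbb P(\min_{|\tau|\le c}\Xi=\min_{|\tau|\le1}\Xi)$. This tends to zero with $c$, because $\Xi(0)=0$ and $\Xi'(0)\ne0$ almost surely.

### 5.2 Example 2: the linearized quadratic Wasserstein metric

Let $\|f\|_{\dot H^{-1}}=\|\nabla\psi\|$, where $-\Delta\psi=f-\int f$ with Neumann boundary conditions. By duality,
$$
\operatorname{struc}[f]\le\int_Y|\nabla\psi|\le\|f\|_{\dot H^{-1}}. \tag{10}
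$$
In the setting of Theorem 2(b), consider the misfit $T(r)=\|R_Mr\|_{\dot H^{-1}}+|\int r|$. Fix $1<c<2/\sqrt\pi$. We construct pairs with $\rho^2=c\rho_*^2$ on which $T$ prefers the wrong operator with probability tending to one. By Theorem 2(a), the structure succeeds on these pairs.

A centered Gaussian vector $Z\in\mathbb R^2$ satisfies $\mathbb E|Z|\le\frac{\sqrt\pi}2(\mathbb E|Z|^2)^{1/2}$, since by concavity the isotropic case is extremal. Apply this to $\nabla\psi(y)$ in Eq. 10, with $f=R_M\eta$. Gaussian concentration and $\delta\ll s_M$ then give
$$
T(\eta)\ge(2/\sqrt\pi-o_{\mathbb P}(1))\,s_M.
$$

Fix a small dyadic number $t$, and let
$$
f=t^{-1}(\mathbf 1_{y_1>1-t}-\mathbf 1_{y_1<t}),\qquad e=AR_N(y_1-\tfrac12).
$$
Then $\|f\|_{\dot H^{-1}}\le1$ and $\langle f,e\rangle=A(1-t)$. Put $\lambda=\rho/(A(1-t))$, which tends to zero. Choose $\omega'\in\mathcal B$, orthogonal to $\mathcal B_M$ and $e$, so that $\omega=\lambda f+\omega'$ has norm one.

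Give $L_0$ and $L_1$ ranges with orthogonal complements $\mathcal B_M\oplus H_0$ and $\mathbb R\omega\oplus H_1$. Here the $H_i$ are orthogonal to $\mathcal B_M$, $e$ and $\omega'$, and have the dimensions needed for rank $n$. These ranges contain $b=\rho\omega'/\|\omega'\|^2$ and $b-e$ respectively, so we may take $L_0u=b$ and $L_1u=b-e$. This is a pair with gap $\rho$, and
$$
T(r_0)=T(\eta),\qquad T(r_1)\le\lambda|\rho+\langle\eta,\omega\rangle|=(1+o_{\mathbb P}(1))\frac{c\,s_M}{1-t}.
$$
The claim follows if $t$ is small enough.

### 5.3 Example 3: tests that know the operator

Let $K$ be the smallest power of two with $K^{1+d/2}\ge A/\delta$, and suppose that $K\to\infty$ and $n\le m-K^d$. For each dyadic cube of side $1/K$, let $\psi_i$ be the distance to its complement in $\mathbb R^d$. Let $t_i$ be independent standard normal variables clipped to $[-1,1]$, and put $\zeta=A\sum_it_iR_N\psi_i$.

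The functions $R_N\psi_i$ are orthogonal, with norms between $c_dK^{-1-d/2}$ and $K^{-1-d/2}$. Hence $\zeta$ is admissible noise, and $\|\zeta\|\ge c_d'A/K$ with probability tending to one. Also $\|\zeta\|_{\rm Lip}\le A$.

Let $\operatorname{Ran}L$ be orthogonal to every $R_N\psi_i$. The data $Lu+\zeta$ can be read either as a correct operator with noise, or as an error of gap $\|\zeta\|$ without noise. So no test, even one that knows $L$, detects gaps $c_d'A/K$ uniformly over admissible noise.

For $d\ge3$, Proposition 1 gives $s_K\le C_dA/K^2$. When the bias is negligible, Theorem 1 and Eq. 4 show that $S_K$ detects gaps $C_d'A/K$. It is therefore optimal in order among all tests. For $d=2$, knowing $L$ can improve the worst-case gap $\rho_*$ by at most a factor of order $(\log(A/\delta))^{1/4}$.

## 6 Conclusion

The structure of the residual separates operator error from noise for every linear operator, as long as the regularization bias is small. For planar data and Lipschitz errors, its binned version attains the exact threshold for detection from the residual. It also yields a correction method with the parametric rate.

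The exact constant is proved only for $d=2$. The bias is bounded only for standard regularizers and symmetric noise, and the cost of the search is exponential in $p$. Nonlinear forward operators are not treated.

## Appendix A Proofs

We begin with three lemmas. Let $Q$ be the orthogonal projection of $\mathcal B$ onto $(\operatorname{Ran}L)^\perp$, and let $V(z)$ be half the minimum in Eq. 1.

**Lemma 1 (The residual map).** *The map $r_L$ is single-valued, $Qr_L(z)=Qz$, and*
$$
\|r_L(z)-r_L(z')\|^2\le\langle r_L(z)-r_L(z'),z-z'\rangle. \tag{11}
$$
*In particular $r_L$ is 1-Lipschitz. The function $V$ is convex, and*
$$
0\le V(z+f)-V(z)-\langle r_L(z),f\rangle\le\tfrac12\|f\|^2. \tag{12}
$$

*Proof.* A minimizer $v$ with residual $r$ satisfies $2L^*r\in\partial\Phi(v)$. Monotonicity of $\partial\Phi$ gives $\langle r-r',L(v-v')\rangle\ge0$, which is Eq. 11. The identity $Qr=Qz$ follows from $QL=0$.

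The function $V$ is a partial minimum of a jointly convex function, so it is convex. Using $v$ as a competitor for $z+f$ gives the upper bound in Eq. 12. That bound forces every subgradient of $V$ at $z$ to equal $r$, which gives the lower bound. ∎

**Lemma 2 (Gaussian comparison).** *Let $G\colon\mathbb R^k\to\mathcal B$ be 1-Lipschitz and let $X$ be standard Gaussian in $\mathbb R^k$. For every seminorm $q$ on $\mathcal B$,*
$$
\mathbb E\,q\big(G(X)-\mathbb EG(X)\big)\le\mathbb E\,q(g).
$$

*Proof.* Realize $X$ as $X_1$ for a Brownian motion $(X_t)$. The Clark–Ocone formula gives
$$
Z:=G(X_1)-\mathbb EG(X_1)=\int_0^1H_t\,dX_t,\qquad H_t=\mathbb E[DG(X_1)\mid X_t],
$$
and $H_t$ has operator norm at most one. Let $X'$ be an independent Brownian motion in $\mathcal B$, and put $Z'=\int_0^1(I-H_tH_t^*)^{1/2}dX'_t$. By Lévy's characterization, $Z+Z'$ is standard Gaussian. Since $Z'$ has mean zero given $(X_t)$, Jensen's inequality gives $\mathbb E\,q(Z)\le\mathbb E\,q(Z+Z')$. ∎

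**Lemma 3 (Bias).** *If $\Phi$ is standard and $\eta$ is symmetric with finite second moment, then $\|\mathbb E\,r_L(Lu+\eta)\|^2\le\Phi(u)$.*

*Proof.* The function $\Psi(z)=\mathbb E[V(z+\eta)-V(\eta)]$ is convex and even, and it vanishes at zero. Hence $\Psi\ge0$.

A standard regularizer satisfies $\Phi(v+u)+\Phi(v-u)\le2\Phi(v)+2\Phi(u)$. Let $v$ be a minimizer for the data $\eta$, and use $v\pm u$ as competitors for $\eta\pm Lu$. This gives
$$
V(\eta+Lu)+V(\eta-Lu)\le2V(\eta)+\Phi(u),
$$
so $2\Psi(Lu)\le\Phi(u)$. With $\bar r=\mathbb E\,r_L(Lu+\eta)$, Eq. 12 gives
$$
0\le\Psi(Lu-\bar r)\le\Psi(Lu)-\tfrac12\|\bar r\|^2.\qquad∎
$$

**Proof of Proposition 1.** Let $(c_k)$ be the orthonormal cosine basis of $L^2(Y)$. Since $\|R_Mc_k\|\le1$ and $\sum_k\|R_Mc_k\|^2=M^d$,
$$
\mathbb E\|R_Mg\|_{\dot H^{-1}}^2=\sum_{k\ne0}\frac{\|R_Mc_k\|^2}{\pi^2|k|^2}\le\sum_{0<|k|\le M}|k|^{-2}+M^{d-2}.
$$
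Together with Eq. 10 and $\mathbb E|\int g|\le1$, this proves the upper bounds.

Let $d=2$. By [1], the expected EMD between Lebesgue measure and the empirical measure of $q$ independent uniform points is at least $c\sqrt{\log q/q}$. Binning the points changes this distance by at most $\sqrt2/M$. Let $q_i$ be the number of points in cube $i$. Gaussian symmetrization and the contraction principle [12] give
$$
c\sqrt{\frac{\log q}q}-\frac{\sqrt2}M\le\frac Cq\,\mathbb E\sup_{\|\phi\|_{\rm Lip}\le1}\sum_i\sqrt{q_i}\,g_i(R_M\phi)_i\le\frac{CM}q\,F(M)\,\mathbb E\sqrt{\max_iq_i},
$$
where the $g_i$ are independent standard normal variables.

Take $q=\lceil tM^2\log M\rceil$, with $t\in(0,1)$ fixed so small that the left side is at least $1/M$ for large $M$. We have $\mathbb E\max_iq_i\le\log(M^2\,\mathbb E\exp q_1)\le C\log M$. It follows that $F(M)\ge c'\sqrt{\log M}$. ∎

**Proof of Theorem 1.** Put $r^0=r_L(Lu+\eta)$ and $w=r-r^0$. By Lemma 1,
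$$
\|w\|^2\le\langle w,e\rangle,\qquad Qw=Qe. \tag{13}
$$
Any $w$ satisfying Eq. 13 has $\rho\le\|w\|\le\|e\|$. By Eq. 2 it also satisfies
$$
\|\phi\|_{\rm Lip}\,S_M(w)\ge\langle w,R_M\phi\rangle\ge\|w\|\big(\|w\|-\|e-R_M\phi\|\big).
$$
Therefore
$$
\nu_M\le S_M(w)\le\gamma\|e\|. \tag{14}
$$
The set defined by Eq. 13 is closed and convex, so Eq. 14 holds for $\mathbb Ew$ as well. Hence
$$
\mathbb E\,S_M(r)\ge S_M(\mathbb Ew+\mathbb Er^0)\ge\nu_M-\beta.
$$

By Lemma 1, $r^0$ is a $\delta$-Lipschitz function of a standard Gaussian vector. Lemma 2 gives $\mathbb E\,S_M(r^0-\mathbb Er^0)\le s_M$. The upper bound in Eq. 5 now follows from Eq. 14 and the triangle inequality.

Finally, $S_M(r)$ is a $\gamma\delta$-Lipschitz function of the same Gaussian vector, so Eq. 6 is the Gaussian concentration inequality [3]. The bound on $\beta$ follows from Lemma 3 and Eq. 3. ∎

Before proving Theorem 2, we describe the idea of the lower bound. A wrong operator is built to leave a residual in a random direction $\omega$. By Proposition 2, a Lipschitz error can do this if the structure of $\omega$ is large enough. The true operator is built to leave pure noise with almost the same law. The remaining directions are used to give both operators rank $n$.

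**Proof of Theorem 2.** Write $F=F(M)$. We have $M^2\le A/\delta<4M^2$. Thus $M\to\infty$, and Proposition 1 gives $F\to\infty$.

For (a), note that $A/M\le2\sqrt{A\delta}=o(\rho_*)$. By Eq. 4, the visibility for $L_1$ is at least $(1-o(1))(1+\varepsilon)^2s_M$. For $L_0$ we have $e=0$. Since $\delta=o(s_M)$, Theorem 1 gives the claim.

For (b), set
$$
D=\lfloor(1-\varepsilon)AF/\delta\rfloor,\qquad\rho=\delta\sqrt{D-D^{2/3}},\qquad k=m-n.
$$
Then $D\asymp M^2F$, and $\rho\ge(1-\varepsilon)\rho_*$ for large $m$. The upper bound on $A$ and Proposition 1 give $D=o(\sqrt m)$.

*Step 1: a space containing good potentials.* The Jackson kernel [4] is an even, non-negative, 2-periodic trigonometric polynomial of degree less than $M$, with unit mass and first absolute moment at most $C/M$. Extend a Lipschitz function $\phi$ evenly and periodically, and convolve with this kernel in each variable. The result $\mathcal J\phi$ lies in a fixed space $\mathcal T$ of cosine polynomials, of dimension $M^2$, and
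$$
\|\mathcal J\phi\|_{\rm Lip}\le\|\phi\|_{\rm Lip},\qquad\|\phi-\mathcal J\phi\|\le C\|\phi\|_{\rm Lip}/M.
$$
For large $m$ we have $D\ge2M^2$, so we can choose a $D$-dimensional space $W\subset\mathcal B$ containing $\mathcal B_M+R_N\mathcal T$. For $f\in W$, Eq. 2 gives
$$
S^W(f):=\max\{\langle f,e\rangle:e\in W,\ \|e\|_{\rm Lip}\le1\}\ge S(f)-C\|f\|/M.
$$

Write $P_W$ for the orthogonal projection onto $W$, and similarly for other subspaces. Jensen's inequality gives $\mathbb E\,S(P_Wg)\ge F$, so $\mathbb E\,S^W(P_Wg)\ge F-C\sqrt F$. Both $S^W(P_Wg)$ and $\|P_Wg\|$ have fluctuations $O_{\mathbb P}(1)$. Hence, for $\omega$ uniform on the unit sphere of $W$, the event
$$
\mathcal G=\{S^W(\omega)\ge(1-\varepsilon)F/\sqrt D\}
$$
has probability tending to one. On $\mathcal G$ there is $e\in W$ with
$$
\langle e,\omega\rangle=\rho,\qquad\|e\|_{\rm Lip}\le\frac{\delta D}{(1-\varepsilon)F}\le A.
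$$

*Step 2: a random pair.* Let $J$ be Poisson with mean $\rho^2/(2\delta^2)$, and let $j=\min(1+2J,D-2)$. Put $H=\mathcal B\ominus W$. Given $J$, choose independently and uniformly the vector $\omega$, a subspace $C_0\subset W$ of dimension $j$, and subspaces $H_0,H_1\subset H$ of dimensions $k-j$ and $k-1$. All these choices are independent of $\eta$.

Almost surely $\omega\notin C_0$. On $\mathcal G$ we can then choose $b\in W$ with $b\perp C_0$, $\langle b,\omega\rangle=\rho$ and $b\ne e$. The spaces $(C_0\oplus H_0)^\perp$ and $(\mathbb R\omega\oplus H_1)^\perp$ have dimension $n$. They contain the nonzero vectors $b$ and $b-e$ respectively.

Fix $u\neq0$, and let $L_0,L_1$ be isomorphisms from $\mathbb R^n$ onto these spaces with $L_0u=b$ and $L_1u=b-e$. This is a pair with gap $\rho$. Its residuals are $r_i=x_i+z_i$, where
$$
x_0=P_{C_0}\eta,\qquad x_1=(\rho+\langle\eta,\omega\rangle)\,\omega,\qquad z_i=P_{H_i}\eta.
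$$
We use these formulas to define $r_0,r_1$ outside $\mathcal G$ as well.

*Step 3: the components in $H$.* Project a unit vector $\zeta\in H$ onto a uniform subspace of dimension $q$. The result has the law of $t\zeta+\sqrt{t(1-t)}\,\zeta'$, where
$$
t\sim\operatorname{Beta}\Big(\frac q2,\frac{m-D-q}2\Big)
$$
and $\zeta'$ is an independent uniform unit vector of $H$ orthogonal to $\zeta$.

These beta laws form an exponential family in the parameter $q/2$. Its Fisher information is the sum of the trigamma function at $q/2$ and at $(m-D-q)/2$, which is $O(1/m)$ for $k-D\le q\le k$. The relative entropy between the cases $q=k-j$ and $q=k-1$ is therefore $O(D^2/m)=o(1)$.

Replace $H_0$ in the formula for $z_0$ by an independent uniform subspace of dimension $k-1$. By Pinsker's inequality, this changes the joint law of $(r_0,r_1)$ by $o(1)$ in total variation. After the replacement, and given $P_H\eta$, the vectors $z_0,z_1$ are independent, identically distributed and independent of $(x_0,x_1)$.

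*Step 4: the components in $W$.* The laws of $x_0$ and $x_1$ are both invariant under orthogonal maps of $W$. Given $J$, the variable $\|x_0\|^2/\delta^2$ is $\chi^2_j$. The variable $\|x_1\|^2/\delta^2$ is noncentral $\chi^2_1$ with parameter $\rho^2/\delta^2$, and this law is exactly the Poisson mixture $\chi^2_{1+2J}$. Chebyshev's inequality gives
$$
d_{\rm TV}(x_0,x_1)\le\mathbb P(1+2J>D-2)=O(D^{-1/3}). \tag{15}
$$

The two vectors share the same noise, but they are nearly independent. We claim that for Borel functions $f_0,f_1\colon W\to[0,1]$,
$$
|\operatorname{Cov}(f_0(x_0),f_1(x_1))|\le D^{-1/2}. \tag{16}
$$
Put $Z=\mathbb E[f_0(x_0)\mid P_W\eta]-\mathbb Ef_0(x_0)$. Since $x_0,x_1$ are independent given $P_W\eta$, the covariance equals $\mathbb E[Zf_1(x_1)]$.

For a fixed orthonormal basis $(\omega_i)$ of $W$, the coordinates $\langle\eta,\omega_i\rangle$ are independent. Bessel's inequality therefore gives
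$$
\sum_{i=1}^D\mathbb E\big(\mathbb E[Z\mid\langle\eta,\omega_i\rangle]\big)^2\le\mathbb EZ^2\le1.
$$
Averaging over a uniform basis yields $\mathbb E(\mathbb E[Z\mid\omega,\langle\eta,\omega\rangle])^2\le1/D$. Since $x_1$ is a function of $\omega$ and $\langle\eta,\omega\rangle$, Eq. 16 follows from the Cauchy–Schwarz inequality.

*Step 5: comparison of the misfits.* Work in the modified model of Step 3, and condition on $P_H\eta$. Let $G$ be the distribution function of $T(r_0)$. With independent uniform variables $\tau_0,\tau_1$ on $[0,1]$, define the ranks
$$
U_i=(1-\tau_i)\,G(T(r_i)-)+\tau_i\,G(T(r_i)).
$$
Then $U_0$ is uniform, and $U_1<U_0$ implies $T(r_1)\le T(r_0)$.

For an interval $I$, the function $x\mapsto\mathbb P(U_i\in I\mid x_i=x)$ is the same for $i=0$ and $i=1$. Eqs. 15 and 16 therefore give, for intervals $I,I'\subset[0,1]$,
$$
\mathbb P(U_0\in I,\ U_1\in I')=|I|\,|I'|+O(D^{-1/3}).
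$$
The error is uniform in $T$ and in the conditioning. Dividing $[0,1]$ into $q$ equal intervals, we obtain
$$
\mathbb P(T(r_1)\le T(r_0))\ge\frac{q-1}{2q}-O(q^2D^{-1/3}).
$$
Let $q\to\infty$ slowly, remove the conditioning and undo the replacement. The event $\{T(r_1)\le T(r_0)\}\cap\mathcal G$ then has probability at least $\frac12-o(1)$. By Fubini's theorem, some realization of the pair satisfies the same bound with respect to the noise alone.

Steps 3 and 4 also show that the laws of $r_0$ and $r_1$, averaged over the construction, are $o(1)$ apart in total variation. The same use of Fubini's theorem proves the statement about $\mathcal A$. ∎

**Proof of Theorem 3.** We may assume $\Theta\ne\{\hat\theta\}$. Write $t=|\theta-\hat\theta|$ and $a=\kappa^2/(2A)$. By Eqs. 3 and 7, $\|e_\theta-R_M\phi_\theta\|\le\kappa t/2$, so the visibility is at least $at$. Also
$$
\kappa t\le\|e_\theta\|\le\gamma At+\kappa t/4.
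$$
Hence $\kappa\le4\gamma A/3$, which implies $a\le A$, $h<1$ and $\gamma\|e_\theta\|\le2At$. Theorem 1 gives
$$
at-\bar\beta\le\mathbb E\,S_M(r_\theta)\le s_M+\bar\beta+2At. \tag{17}
$$

(a) Put $t_j=2^{-j}$ and
$$
t_*=\frac{C_1}a\Big(s_M+\bar\beta+\delta\sqrt{p\log(7/h)+\log(2/\alpha)}\Big).
$$
At most $(7/h)^p$ points of $\mathcal N_j$ lie within $3t_j$ of $\hat\theta$. Consider the event that
$$
|S_M(r_\theta)-\mathbb E\,S_M(r_\theta)|\le at_j/16
$$
at all these points, for every $j$ with $t_j\ge t_*$. By Eq. 6, its complement has probability at most
$$
\sum_{t_j\ge t_*}2(7/h)^p\exp\Big(-\frac{a^2t_j^2}{512\gamma^2\delta^2}\Big)\le\alpha,
$$
provided that $C_1\ge8$ is a large enough absolute constant.

On this event, suppose that $|\theta_j-\hat\theta|\le t_j$ and $t_j\ge t_*$. Every candidate at step $j$ lies within $3t_j$ of $\hat\theta$, and some candidate lies within $ht_j$ of $\hat\theta$. Compare $\theta_{j+1}$ with the latter. Since $2Ah\le a/8$, Eq. 17 gives
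$$
a|\theta_{j+1}-\hat\theta|\le s_M+2\bar\beta+at_j/4\le at_j/2.
$$
By induction, $|\theta_j-\hat\theta|\le t_j$ up to and including the first index $j_*$ with $t_{j_*}<t_*$. The later steps move the iterate by at most $\sum_{j\ge j_*}2t_j\le4t_*$ in total. Thus $|\theta_j-\hat\theta|\le\max(t_j,5t_*)$ for all $j$.

(b) Put $z=b+\eta$. Let $v,v'$ be minimizers for $L_\theta,L_{\theta'}$, with residuals $r,r'$, and let $E=L_{\theta'}-L_\theta$. Monotonicity of $\partial\Phi$ gives $\langle r,L_\theta(v-v')\rangle\ge\langle r',L_{\theta'}(v-v')\rangle$. This rearranges to
$$
\|r-r'\|^2\le\langle r,Ev'\rangle-\langle r',Ev\rangle.
$$
Comparison with zero in Eq. 1 gives $\|r\|^2+\Phi(v)\le\|z\|^2$, and hence $\|L_\theta v\|\le2\|z\|$. The same holds for $v'$. By Eq. 8,
$$
\|r_\theta-r_{\theta'}\|^2\le2\Lambda|\theta-\theta'|\,\|z\|\,(1+5\|z\|^2). \tag{18}
$$

Lemma 2 gives $\mathbb E\|\eta\|\le\sigma$. By concentration, $\|\eta\|\le2\sigma$ except with probability $\exp(-m/2)$. Choose an $m^{-c_1}$-net of $\Theta$ containing $\hat\theta$, with at most $(3m^{c_1})^p$ points. For $c_1=c_1(c_0)$ large enough, we have $am^{-c_1}\le\delta$. On the event $\|\eta\|\le2\sigma$, Eq. 18 also shows that each residual is within $\delta$ of the residual at the nearest net point.

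By Eq. 6, with probability at least $1-2/m$, all fluctuations of $S_M$ on the net are at most $C\delta\sqrt{p\log m}$. The net point $\theta'$ nearest to $\theta^*$ satisfies $S_M(r_{\theta'})\le S_M(r_{\hat\theta})+\gamma\delta$. Eq. 17 then gives
$$
a|\theta'-\hat\theta|\le s_M+2\bar\beta+C\delta\sqrt{p\log m}.
$$
Since $a|\theta^*-\theta'|\le\delta$, the claim follows. ∎

**Proof of Proposition 3.** Eq. 14 holds for every realization of the noise, so we may take $\xi=S_M(r^0)$, where $r^0=r_L(Lu+\eta)$.

Condition on the absolute values of the cell values of $\eta$. The signs remain independent and uniform. By Lemma 3, the conditional mean $\bar r$ of $r^0$ satisfies $S_M(\bar r)\le\gamma\sqrt{\Phi(u)}$.

Put $\ell=1+\|\eta\|$ and $\mu=\|\eta\|_\infty/\sqrt m\le\ell$. Let $f\in\mathcal B$ be a unit vector and let $0\le t\le\ell$. Since $\|r_L(Lu)\|\le\sqrt{\Phi(u)}\le1$, Lemma 1 gives $\|r^0\|\le\ell$ and $\|r_L(Lu+tf+\eta)\|\le2\ell$. Thus $V(Lu+tf+\eta)$ is a convex function of the sign vector, whose gradient has length at most $2\mu\ell$.

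For a convex function $G$ of independent signs, the Efron–Stein inequality [3] gives $\operatorname{Var}G\le2\,\mathbb E|\nabla G|^2$. By Eq. 12, $\langle r^0,f\rangle$ is within $t/2$ of
$$
\frac{V(Lu+tf+\eta)-V(Lu+\eta)}t.
$$
Taking $t=\sqrt{\mu\ell}$ shows that its conditional standard deviation is at most $7\sqrt{\mu\ell}$.

For any binning level $K$, Eq. 3 gives $S_M(w)\le\gamma\|R_Kw\|+\|w\|/(\pi K)$. Sum the variance bound over an orthonormal basis of $\mathcal B_K$ and remove the conditioning. This gives
$$
\mathbb E\,S_M(r^0-\bar r)\le7\gamma K^{d/2}\sqrt{\mathbb E\mu\;\mathbb E\ell}+\frac{\mathbb E\ell}{\pi K}.
$$
Finite variance implies that $\mathbb E\ell$ is bounded and that $\mathbb E\mu^2=\mathbb E\max_i\eta_i^2/m\to0$. Letting $K\to\infty$ slowly completes the proof. ∎

## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

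[2] M. S. C. Almeida and M. A. T. Figueiredo. Parameter estimation for blind and non-blind deblurring using residual whiteness measures. *IEEE Transactions on Image Processing*, 22, 2013.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[5] M. A. Domínguez and I. N. Lobato. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 72, 2004.

[6] B. Engquist, K. Ren and Y. Yang. The quadratic Wasserstein metric for inverse data matching. *Inverse Problems*, 36, 2020. arXiv:1911.06911.

[7] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10, 1973.

[8] P. C. Hansen, M. E. Kilmer and R. H. Kjeldsen. Exploiting residual information in the parameter choice for discrete ill-posed problems. *BIT Numerical Mathematics*, 46, 2006.

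[9] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

[10] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] I. Kazlauskaite. Sequential structure-sensitive residual diagnostics for PDE inverse problems. arXiv:2607.02101, 2026.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Magra and A. van der Vaart. Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901, 2026.

[14] A. Magra, A. van der Vaart and H. van Zanten. Semi-parametric Bernstein–von Mises theorem in linear inverse problems. arXiv:2310.02883, 2023.

[15] C. Marteau and T. Sapatinas. Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567, 2025.

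[16] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

[17] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

[18] M. A. Puthawala, C. D. Hauck and S. J. Osher. Diagnosing forward operator error using optimal transport. arXiv:1810.12993, 2018.

[19] R. D. Shah and P. Bühlmann. Goodness-of-fit tests for high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

[20] W. Stute. Nonparametric model checks for regression. *Annals of Statistics*, 25, 1997.

[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
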